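\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EU}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\spam}{\operatorname{spam}}

\title{Spam detection and PageRank demotion\\ with an optimal number of labelled pages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Link-based spam filters start from pages labelled by hand. We determine how
many labels are needed. For every finite irreducible Markov chain,
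$\Theta(k/\epsilon^2)$ random labelled states are necessary and sufficient to
predict labels within $\epsilon$ of the best $[0,1]$-valued propagation of
trust from $k$ seeds. A linear program achieves this bound, although choosing
the best seeds is NP-hard. For PageRank demotion, we change the link removal
penalty of the MaxRank algorithm. With $O(\kappa\log\kappa/\epsilon^2)$ labels,
it then brings the total rank of spam within $\epsilon$ of what the best removal
of $\kappa$ links achieves, each link being weighted by the promotion of its
source page. This is optimal too. The constants do not depend on the number of
pages, the damping factor or the mixing time. Both results follow from one
inequality, proved by chaining along random sets of states that are in
equilibrium.
\end{abstract}

\section{Introduction}

A search engine can crawl the hyperlinks of billions of pages, but it can show
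only a few of these pages to a human assessor. Defences of
PageRank~\cite{BP} against link spam therefore use the web graph to carry a
small number of human judgements to all the other pages.

A first family of methods propagates values from a set of seeds along a random
walk. It includes TrustRank~\cite{GGP}, AntiTrustRank~\cite{KR}, spam mass
estimation~\cite{GBGP} and the harmonic label propagation of Zhu, Ghahramani and
Lafferty~\cite{ZGL}. The MaxRank algorithm of Fercoq~\cite{F} goes further.
Building on PageRank optimization~\cite{CJB,FABG}, it lets the search engine
remove hyperlinks so as to keep the surfer away from spam. Fercoq observed that
free removals would merely cut off the pages already known to be spam. He
introduced a removal penalty and found by experiment that the result then
extends to unlabelled pages. This leaves two questions. Why should a few labels
say anything about a huge graph, built in part by spammers? And how many labels
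are needed?

Several earlier guarantees require a well-behaved graph. The spam resistance
theorems of~\cite{FC,GM} assume that the unspammed walk mixes quickly, and the
error bounds of~\cite{BMN,PSBR} for label propagation involve a spectral gap or
the geometry of the graph around the labelled points. On arbitrary graphs, much
is known about \emph{cuts}. The sets separated by $k$ edges or vertices can be
sampled with a number of points independent of the size $n$ of the
graph~\cite{K,FM}, and this was recently extended to the strongly connected
components of directed graphs~\cite{ALLS}. Spanning trees give efficient
predictors for labellings with a small cut in an undirected
graph~\cite{CGVZ,PSST}. However, a score propagated from two seeds may already
vary along every edge. For such scores, general learning theory gives
$O(k\log n/\epsilon^2)$ labels by a search through all sets of $k$ seeds, and the
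general bound for $\ell_1$ relaxations of radius $k$ is
$O(k^2\log n/\epsilon^2)$~\cite{KST}. As for control, tabular offline
reinforcement learning has a sample complexity proportional to the number of
states~\cite{RZMJR}. The bounds of~\cite{SBPD} avoid this number, but they
compare the learnt policy with the baseline, rather than with the best policy.

In this paper, we obtain the optimal number of labels, in polynomial time and
without any assumption on the structure of the graph.
Theorem~\ref{thm:detect} shows that $O(k/\epsilon^2)$ labelled pages, drawn from
an arbitrary distribution, are enough to compete with the best choice of $k$
seeds and of their values in $[0,1]$. This is the number of labels needed when
the seeds are known and only their values have to be learnt.
Theorem~\ref{thm:demote} concerns MaxRank. We charge each removed link in inverse
proportion to the PageRank of its page. The resulting control problem competes
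with every removal of weight at most $\kappa$, from
$O(\kappa\log\kappa/\epsilon^2)$ labels. The logarithm is necessary
(Proposition~\ref{prop:lower}), and the original penalty admits no such
guarantee.

The proofs have two steps. We first show that a propagation from $k$ seeds is a
combination of propagations from two seeds, with coefficients of total size at
most $k-1$ (Proposition~\ref{prop:foster}). This uses Foster's
theorem~\cite{Fo} and the known comparison of a chain with its
symmetrization~\cite{GL}. We then bound the fluctuations of all such combinations
at once (Proposition~\ref{prop:chain}), by expanding them along nested random
sets of states. The definition of these sets is inspired by the stable lotteries
of committee selection~\cite{CJMW}: here the voters are trajectories, and they
prefer the states that they visit first. Random sets of another kind are used
for multiscale analysis on graphs in~\cite{ACGM}. Chaining, symmetrization and
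relative deviation bounds are classical tools~\cite{SB,V}.

\section{PageRank and the propagation of trust}\label{sec:prop}

Let $[n]$ be the set of pages, $\mathcal F_i$ the set of pages to which $i$
links, and $D_i=\abs{\mathcal F_i}$. Fix a damping factor $\alpha\in(0,1)$ and a
teleportation distribution $z$. We discard the pages that cannot be reached from
the support of $z$. We represent teleportation by an extra state $0$, and define
a stochastic matrix $P$ on $\{0\}\cup[n]$ whose nonzero entries are among
\begin{equation}\label{eq:P}
P_{0j}=z_j,\qquad P_{ij}=\frac{\alpha}{D_i}\quad(j\in\mathcal F_i),\qquad
P_{i0}=\begin{cases}1-\alpha&\text{if }D_i\geq1,\\ 1&\text{if }D_i=0.\end{cases}
\end{equation}
This matrix is irreducible. We normalize its invariant measure $\pi$ by
$\sum_{i\in[n]}\pi_i=1$, so that $\pi_i$ is the PageRank of page $i$. The time
reversal of $P$ is $P^*_{vu}=\pi_uP_{uv}/\pi_v$.

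Until Section~\ref{sec:demote}, we work with an arbitrary irreducible stochastic
matrix $R$ on a finite set $V$, with a positive invariant measure $\pi$. Let
$\xi_0,\xi_1,\dots$ be the corresponding walk and $T_U\geq0$ the first time at
which it is in a nonempty set $U$. For $a\in\R^V$, $u\in U$ and $s\in V$, set
\[
H_Ua(v)=\E_v\,a(\xi_{T_U}),\qquad
\varphi^U_u(v)=\Prob_v(\xi_{T_U}=u),\qquad
h^U_s(v)=\Prob_v(T_s<T_U).
\]
Thus $H_Ua=\sum_{u\in U}a(u)\varphi_u^U$. We have $a=H_Ua$ if and only if $a$ is
harmonic outside $U$, that is, $a(v)=Ra(v)$ for all $v\notin U$.

\begin{defn}
A \emph{propagation from $k$ seeds} is a function $a:V\to[0,1]$ such that
$a=H_Ka$ for some nonempty set $K$ of at most $k$ states. We denote by $\Hk_k$
the set of these functions.
\end{defn}

For the random walk on an undirected graph, these are the scores of~\cite{ZGL}.
Up to an affine rescaling into $[0,1]$, the definition also covers the following
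scores, extended by the value zero at state $0$.
\begin{itemize}
\item The ratio of TrustRank to PageRank is harmonic for $P^*$ outside the
trusted pages and state $0$. The same holds for AntiTrustRank in the reversed
graph.
\item In a graph without dangling pages, the bias vector of MaxRank, normalized
as in \cite[Proposition~4]{F}, is harmonic for $P$ outside the seed pages, the
pages at which a link is removed, and state $0$.
\end{itemize}

\section{Combinations of propagations from two seeds}

For $s\neq t$, let $g_{st}(v)=\Prob_v(T_s<T_t)$. This is the score obtained from
one spam seed $s$ and one trusted seed $t$.

\begin{defn}
For $a\in\R^V$, we denote by $\norm a$ the least value of
$\sum_{s\neq t}\abs{x_{st}}$ over all representations
\begin{equation}\label{eq:rep}
a=x_0+\sum_{s\neq t}x_{st}\,g_{st},\qquad x_0,x_{st}\in\R.
\end{equation}
\end{defn}

This seminorm satisfies $\max a-\min a\leq\norm a$. To estimate it, define
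$\Delta a(v)=\pi_v(a(v)-Ra(v))$. The coordinates of $\Delta a$ sum to zero, and
$\Delta a=0$ only if $a$ is constant. Since $g_{st}$ is harmonic outside
$\{s,t\}$ and is not constant,
\begin{equation}\label{eq:cap}
\Delta g_{st}=C_{st}(\one_s-\one_t),\qquad
C_{st}=\pi_s\bigl(1-Rg_{st}(s)\bigr)\geq\pi_sR_{st},\qquad C_{st}>0.
\end{equation}
It follows that
\begin{equation}\label{eq:flow}
\Delta a=\sum_{s\neq t}f_{st}(\one_s-\one_t)
\quad\Longrightarrow\quad
\norm a\leq\sum_{s\neq t}\frac{\abs{f_{st}}}{C_{st}}.
\end{equation}
In particular, $\norm a$ is always finite.

We use two facts about a finite connected electrical network with conductances
$c_{st}$ and effective resistances $\rho_{st}$, see~\cite{LP}. By Dirichlet's
principle, every $b$ with $b(s)-b(t)=1$ satisfies
$\sum_{\{u,v\}}c_{uv}(b(u)-b(v))^2\geq1/\rho_{st}$. By Foster's
theorem~\cite{Fo}, $\sum_{\{s,t\}}c_{st}\rho_{st}$ is the number of vertices
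minus one.

\begin{prop}\label{prop:foster}
Every $a\in\Hk_k$ satisfies $\norm a\leq k-1$.
\end{prop}
\begin{proof}
Let $K$ be the set of seeds. If $\abs K=1$, then $a$ is constant. Otherwise, put
$Q_{st}=\pi_s\,(R\varphi^K_t)(s)$ for $s,t\in K$. Clearly $\sum_tQ_{st}=\pi_s$.
If $b=H_Kb$, then $\Delta b$ vanishes outside $K$, and
$\Delta b(s)=\pi_sb(s)-\sum_tQ_{st}b(t)$ on $K$. Taking $b=\varphi_t^K$ and
summing over $s$ gives $\sum_sQ_{st}=\pi_t$. Hence, whenever $b=H_Kb$,
\begin{equation}\label{eq:two}
\Delta b=\sum_{s,t\in K}Q_{st}\,b(t)\,(\one_t-\one_s),\qquad
\sum_v b(v)\Delta b(v)=\sum_{\{s,t\}\subseteq K}c_{st}\bigl(b(s)-b(t)\bigr)^2,
\end{equation}
where $c_{st}=(Q_{st}+Q_{ts})/2$. The network $(K,c)$ is connected because $R$ is
irreducible.

For distinct $s,t\in K$, apply the second identity to $b=g_{st}$. Its left side
is $C_{st}$, so Dirichlet's principle gives $C_{st}\geq1/\rho_{st}$. Now apply
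the first identity to $b=a-\frac12$. By~\eqref{eq:flow} and Foster's theorem,
\[
\norm a\leq\frac12\sum_{s\neq t}Q_{st}\rho_{st}
=\sum_{\{s,t\}}c_{st}\rho_{st}=\abs K-1. \qedhere
\]
\end{proof}

The next proposition bounds the error made by propagating the values of $a$ from
an arbitrary set.

\begin{prop}\label{prop:dom}
Let $a$ be given by~\eqref{eq:rep}, and put
$w_s=\sum_{t\neq s}(\abs{x_{st}}+\abs{x_{ts}})$ and $\abs w=\sum_sw_s$. For every
nonempty $U\subseteq V$, we have pointwise
\begin{equation}\label{eq:dom}
\abs{a-H_Ua}\leq\sum_sw_s\,h^U_s.
\end{equation}
If $w\neq0$ and $U$ consists of $m\geq1$ independent draws from $w/\abs w$, then
$\E\abs{a(v)-H_Ua(v)}\leq\abs w/(m+1)$ for every $v$.
\end{prop}
\begin{proof}
Let $T$ be the hitting time of $U\cup\{s,t\}$. As $g_{st}$ is harmonic outside
this set,
\[
g_{st}(v)-H_Ug_{st}(v)=\E_v\bigl[g_{st}(\xi_T)-g_{st}(\xi_{T_U})\bigr].
\]
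In absolute value, this is at most $\Prob_v(T<T_U)\leq h_s^U(v)+h_t^U(v)$.
Summing over $s,t$ proves~\eqref{eq:dom}.

Let $U=\{s_1,\dots,s_m\}$ and let $s_0$ be one more independent draw. The
expected right side of~\eqref{eq:dom} at $v$ is $\abs w$ times the probability
that the walk from $v$ meets $s_0$ strictly before all of $s_1,\dots,s_m$. By
exchangeability, this probability is at most $1/(m+1)$.
\end{proof}

\section{Equilibrium sets and uniform deviations}

The random set of Proposition~\ref{prop:dom} depends on $a$. We now need sets
that serve for all functions at once. Let $\nu$ be a finite nonnegative measure
on $V$, and write $\nu(f)=\sum_v\nu_vf(v)$. We start walks from $\nu$, and let
each state decide whether to absorb them. A state that does so pays $\tau$ and
earns the mass it absorbs. We take a mixed equilibrium of this game. Expectation
over random sets is denoted by $\EU$.

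\begin{prop}\label{prop:eq}
For every nonempty $A\subseteq V$ and every $\tau>0$, there is a random set
$U\supseteq A$ such that
\begin{enumerate}
\item[(i)] $\EU\,\nu(h^U_s)\leq\tau$ for every $s\in V$;
\item[(ii)] $\tau\,\EU\sum_{u\in U\setminus A}f(u)\leq\EU\,\nu(H_Uf)$ for every
$f\geq0$;
\item[(iii)] $U$ contains every state $s$ with $\nu_s>\tau$.
\end{enumerate}
\end{prop}
\begin{proof}
Given $y\in[0,1]^{V\setminus A}$, form $U$ by adding to $A$ each $s\notin A$
independently with probability $y_s$. Let
$F_s(y)=\EU\,\nu(h_s^{U\setminus\{s\}})$, which is a polynomial in $y$. By
Brouwer's theorem, the map that projects $(y_s+F_s(y)-\tau)_s$ onto the cube has
a fixed point $y$. At this point, $F_s>\tau$ implies $y_s=1$, and $F_s<\tau$
implies $y_s=0$.

For $s\in A$ we have $h_s^U=0$. Let $s\notin A$. The event $\{s\in U\}$ is
independent of $U\setminus\{s\}$. On this event, $h_s^U=0$ and
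$\varphi_s^U=h_s^{U\setminus\{s\}}$. Therefore
\[
\EU\,\nu(h_s^U)=(1-y_s)F_s\leq\tau,\qquad
\EU\bigl[\one_{\{s\in U\}}\,\nu(\varphi_s^U)\bigr]=y_sF_s\geq\tau y_s.
\]
The first relation is (i). Multiplying the second by $f(s)$ and summing gives
(ii). Finally, $F_s\geq\nu_s$, which gives (iii).
\end{proof}

By (i) and~\eqref{eq:dom}, every function of small seminorm is close to its
propagation from $U$. By (ii), the coefficients of this propagation are
controlled by its mass. We now use both properties at all scales.

\begin{prop}\label{prop:chain}
Let $Z$ be a random linear form on $\R^V$ such that
\begin{equation}\label{eq:subg}
\E\,e^{\vartheta Z(\varphi)}\leq e^{\vartheta^2\nu(\varphi)/2}
\qquad\text{for all }\vartheta\in\R\text{ and }\varphi\in[0,1]^V.
\end{equation}
For all $\theta>0$ and $L\geq1$, there is a random variable $W\geq0$ with
$\E W\leq4e^{-L}(1+\theta^2\nu(V))$ such that, almost surely, for all $a\geq0$,
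\begin{equation}\label{eq:main}
\abs{Z(a)}\leq\frac32\,\theta\,\nu(a)
+\frac{38L\norm a+(L+W)\norm a_\infty}{\theta}.
\end{equation}
\end{prop}
\begin{proof}
If $\nu_s=0$, then~\eqref{eq:subg} forces $Z(\one_s)=0$ almost surely. So we may
assume that $Z(f)$ depends only on the values of $f$ on the support of $\nu$. For
$q\geq0$, set
\[
\theta_q=2^q\theta,\qquad\tau_q=L/\theta_q^2,\qquad L_q=L+q\log4.
\]
Fix a state $o$ and put $U_{-1}=\{o\}$. Given $U_{q-1}$, draw $U_q$ according to
Proposition~\ref{prop:eq}, with $A=U_{q-1}$ and $\tau=\tau_q$. These sets are
drawn independently of $Z$, and their law does not depend on $a$. By (iii), there
is a deterministic $\bar q\geq0$ such that $U_{\bar q}$ contains the support of
$\nu$.

\emph{Expansion.} Put $B_0=U_0$ and $b_0=a$. For $q\geq1$, put
$B_q=U_q\setminus U_{q-1}$ and $b_q=a-H_{U_{q-1}}a$. The function $b_q$ vanishes
on $U_{q-1}$, and $H_{U_q}H_{U_{q-1}}=H_{U_{q-1}}$. Hence
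\[
H_{U_q}a-H_{U_{q-1}}a=H_{U_q}b_q=\sum_{u\in B_q}b_q(u)\varphi_u^{U_q}.
\]
Since $Z(a)=Z(H_{U_{\bar q}}a)$, summing over $q$ and averaging over the sets
gives
\begin{equation}\label{eq:exp}
Z(a)=\sum_{q=0}^{\bar q}\EU\sum_{u\in B_q}b_q(u)\,Z(\varphi_u^{U_q}).
\end{equation}
Since $a\geq0$, we also have $\abs{b_q}\leq\norm a_\infty$ for all $q$.

\emph{Size of the coefficients.} Define
\[
M_q=\EU\sum_{u\in B_q}\abs{b_q(u)}\,\nu(\varphi_u^{U_q})
=\EU\,\nu\bigl(H_{U_q}\abs{b_q}\bigr),\qquad
S_q=\EU\sum_{u\in B_q}\abs{b_q(u)}.
\]
Take $w$ as in Proposition~\ref{prop:dom}, with $\abs w=2\norm a$. By
\eqref{eq:dom}, (i) and (ii),
\begin{equation}\label{eq:lev0}
M_0\leq\nu(a)+2\norm a\tau_0,\qquad S_0\leq M_0/\tau_0+\norm a_\infty,
\end{equation}
where the last term accounts for the state $o$. For $q\geq1$, the strong Markov
property shows that $H_{U_q}h_s^{U_{q-1}}$ is the probability of visiting $s$
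during the time interval $[T_{U_q},T_{U_{q-1}})$. It is thus at most
$h_s^{U_{q-1}}$. We use \eqref{eq:dom} and (i) at level $q-1$, and then (ii)
conditionally on $U_{q-1}$, which determines $b_q$. This gives
\begin{equation}\label{eq:levq}
M_q\leq2\norm a\tau_{q-1}=8\norm a\tau_q,\qquad
S_q\leq M_q/\tau_q\leq8\norm a.
\end{equation}
Finally, (ii) with $f=1$ gives
$\EU\abs{B_q}\leq\nu(V)/\tau_q+\one_{\{q=0\}}$.

\emph{Summation.} Let
$G_q(\varphi)=\exp(\theta_q\abs{Z(\varphi)}-\theta_q^2\nu(\varphi)/2)$. By
\eqref{eq:subg}, $\E\,G_q(\varphi)\leq2$ for $\varphi\in[0,1]^V$. The inequality
$x\leq L_q+e^{x-L_q}$ yields
\[
\abs{Z(\varphi)}\leq\frac{\theta_q}2\nu(\varphi)
+\frac{L_q+e^{-L}4^{-q}G_q(\varphi)}{\theta_q}.
\]
Inserting this in~\eqref{eq:exp}, we obtain
\[
\abs{Z(a)}\leq\sum_{q=0}^{\bar q}
\Bigl(\frac{\theta_qM_q}2+\frac{L_qS_q}{\theta_q}\Bigr)
+\frac{W\norm a_\infty}\theta,\qquad
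W=e^{-L}\sum_{q=0}^{\bar q}8^{-q}\,\EU\sum_{u\in B_q}G_q(\varphi_u^{U_q}).
\]
The variable $W$ does not depend on $a$, and the bound on $\EU\abs{B_q}$ gives
$\E W\leq2e^{-L}(1+2\theta^2\nu(V)/L)$. By~\eqref{eq:lev0}, the term $q=0$ of the
first sum is at most
\[
\frac32\theta M_0+\frac{L\norm a_\infty}\theta
\leq\frac32\theta\nu(a)+\frac{3L\norm a+L\norm a_\infty}\theta.
\]
By~\eqref{eq:levq}, the other terms add up to at most
\[
\frac{\norm a}\theta\sum_{q\geq1}2^{-q}(12L+8q\log4)
=\frac{(12L+16\log4)\norm a}\theta\leq\frac{35L\norm a}\theta. \qedhere
\]
\end{proof}

We deduce a relative deviation bound by the ghost sample argument of Vapnik and
Chervonenkis~\cite{V}.

\begin{prop}\label{prop:rel}
Let $(X_p,Y_p)_{p\leq N}$ be independent copies of a random pair
$(X,Y)\in V\times[0,1]$. Put $m(a)=\E[a(X)Y]$ and
$\hat m(a)=\frac1N\sum_pa(X_p)Y_p$. Let $\lambda,\delta\in(0,1)$ and
$L=\log(8(1+\lambda^2N)/\delta)$. With probability at least $1-\delta$, for all
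$a\geq0$,
\begin{equation}\label{eq:rel}
\abs{\hat m(a)-m(a)}\leq\lambda\,m(a)
+\frac{525L}{\lambda N}\bigl(\norm a+\norm a_\infty\bigr).
\end{equation}
\end{prop}
\begin{proof}
Write $\eta(a)=L(\norm a+\norm a_\infty)/(\lambda N)$. Take a second sample
$(X'_p,Y'_p)_{p\leq N}$, with empirical mean $\hat m'$, and independent uniform
signs $\sigma_p$. Conditionally on both samples,
\[
Z(a)=\sum_p\sigma_p\bigl(a(X_p)Y_p-a(X'_p)Y'_p\bigr)
\quad\text{and}\quad\nu(a)=N\bigl(\hat m(a)+\hat m'(a)\bigr)
\]
satisfy~\eqref{eq:subg}, because $\cosh x\leq e^{x^2/2}$, and because
$(x-x')^2\leq x+x'$ for $x,x'\in[0,1]$. Apply Proposition~\ref{prop:chain} with
$\theta=\lambda/12$. As $\nu(V)\leq2N$, we have $\E W\leq\delta/2$, so that
$W\leq1\leq L$ with probability at least $1-\delta/2$. Exchanging the $p$th
elements of the two samples changes neither $\nu$ nor their joint law. Hence,
with probability at least $1-\delta/2$,
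\begin{equation}\label{eq:ghost}
\abs{\hat m(a)-\hat m'(a)}\leq\frac\lambda8\bigl(\hat m(a)+\hat m'(a)\bigr)
+456\,\eta(a)\qquad\text{for all }a\geq0.
\end{equation}

For a fixed $a$, put $d=\abs{\hat m(a)-m(a)}$ and $d'=\abs{\hat m'(a)-m(a)}$. By
Chebyshev's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:cheb}
d'\leq\sqrt{2\norm a_\infty m(a)/N}\leq\frac\lambda4m(a)+2\eta(a).
\end{equation}
Inequality~\eqref{eq:ghost} implies
$\frac78d\leq\frac98d'+\frac\lambda4m(a)+456\,\eta(a)$. Together
with~\eqref{eq:cheb}, this implies~\eqref{eq:rel} for $a$. So, given a first
sample for which some $a$ violates~\eqref{eq:rel}, the event~\eqref{eq:ghost}
fails with probability at least $1/2$. Such first samples therefore have
probability at most $\delta$.
\end{proof}

\section{Spam detection}

An assessor provides $N$ independent copies $(X_p,Y_p)$ of a pair $(X,Y)$, where
$X\in V$ is a page and $Y$ is its label. The law of $(X,Y)$ is arbitrary and
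unknown. Given a loss $\ell$ that is convex and $1$-Lipschitz in its first
argument, the error of a score $a:V\to[0,1]$ is $\err(a)=\E\,\ell(a(X),Y)$,
which we assume to be finite. The main example is the absolute loss
$\abs{a(X)-Y}$, with $Y=1$ for spam and $Y=0$ otherwise. Then $\err(a)$ is the
probability of a mistake when page $v$ is flagged with probability $a(v)$.

\begin{algorithm}
\caption{Learning a propagation}\label{alg:detect}
\begin{algorithmic}[1]
\STATE Compute $g_{st}$ for all $s\neq t$, by solving linear systems.
\STATE Minimize $\sum_p\ell(a(X_p),Y_p)$ subject to
$a=x_0+\sum_{s\neq t}x_{st}g_{st}$, $\ \sum_{s\neq t}\abs{x_{st}}\leq k-1$ and
$0\leq a\leq1$.
\STATE Return a minimizer $\hat a$.
\end{algorithmic}
\end{algorithm}

Step 2 of Algorithm~\ref{alg:detect} is a convex program with $O(\abs V^2)$
variables. For the absolute loss it is a linear program, so the algorithm runs in
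polynomial time on rational data.

\begin{thm}\label{thm:detect}
For every finite irreducible chain, every law of $(X,Y)$, every $k\geq1$ and
every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\err(\hat a)\leq\min_{a\in\Hk_k}\err(a)+44\sqrt{\frac kN}
+\sqrt{\frac{2\log(1/\delta)}N}.
\]
Conversely, for the absolute loss and for $\epsilon,\delta$ below an absolute
constant, on every chain with at least $k$ states, any algorithm that has excess
error at most $\epsilon$ with probability $1-\delta$ for all laws of $(X,Y)$
needs $\Omega((k+\log(1/\delta))/\epsilon^2)$ labels.
\end{thm}
\begin{proof}
The feasible set is $\mathcal A=\{a\in[0,1]^V:\norm a\leq k-1\}$. It contains
$\Hk_k$ by Proposition~\ref{prop:foster}. Fix the sample, take independent
uniform signs $\sigma_p$, and let $Z(a)=\sum_p\sigma_pa(X_p)$ and
$\nu(a)=\sum_pa(X_p)$. Then~\eqref{eq:subg} holds, and
Proposition~\ref{prop:chain} with $L=1$ gives
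\[
\E\sup_{a\in\mathcal A}Z(a)
\leq\frac32\theta N+\frac{38(k-1)+1+\frac4e(1+\theta^2N)}\theta
\leq3\theta N+\frac{38k}\theta.
\]
For the best $\theta$, the right side is at most $22\sqrt{kN}$.

Let $a^*$ minimize the error on $\Hk_k$, let $\widehat\err$ denote the empirical
error, and put
\[
\Phi=\sup_{a\in\mathcal A}\,(\err-\widehat\err)(a)-(\err-\widehat\err)(a^*).
\]
Then $\err(\hat a)-\err(a^*)\leq\Phi$. Symmetrization bounds $\E\Phi$ by
$\frac2N\E\sup_{\mathcal A}\sum_p\sigma_p\ell(a(X_p),Y_p)$, and the contraction
inequality bounds this by $\frac2N\E\sup_{\mathcal A}Z$
\cite[Lemmas~26.2 and~26.9]{SB}. So $\E\Phi\leq44\sqrt{k/N}$. Changing one
labelled page changes $\Phi$ by at most $2/N$. By McDiarmid's inequality,
$\Phi\leq\E\Phi+\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$.

For the converse, let $X$ be supported on a fixed set $K$ of $k$ states and let
$Y\in\{0,1\}$. Every classifier on $K$ extends to an element of $\Hk_k$. The
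excess error of a score $a$ is thus a nonnegative combination of the numbers
$\abs{a(v)-a^*(v)}$, $v\in K$, where $a^*$ is a Bayes classifier. Rounding $a$ to
$\{0,1\}$ at most doubles it. We conclude by the classical fact that agnostic
learning of a class of VC dimension $k$ needs
$\Omega((k+\log(1/\delta))/\epsilon^2)$ examples \cite[Theorem~6.8]{SB}.
\end{proof}

The algorithm can also return an explicit set of seeds. Unless $\hat a$ is
constant, draw a set $U$ of $\lceil2k/\epsilon\rceil$ states from the weights $w$
associated with the solution $x$. By Proposition~\ref{prop:dom}, the propagation
$H_U\hat a$ has expected error at most $\err(\hat a)+\epsilon$.

Fitting exactly $k$ seeds is NP-hard. Given an undirected graph without isolated
vertices, consider the walk that moves from an edge to a uniform endpoint, from a
vertex to an extra state $t$, and from $t$ to a uniform edge. Take a loss that
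vanishes exactly when $a(t)=0$ and $a(e)\geq1/2$ for all edges $e$. For such an
$a$, the state $t$ must be a seed, the vertices that are not seeds have value
$0$, and so every edge is a seed or has a seed as an endpoint. Conversely, one
may give the value $1$ to a vertex cover. Hence $\Hk_{k+1}$ contains a score with
zero loss if and only if the graph has a vertex cover of size at most $k$.

The Lipschitz assumption cannot be dropped. Let the walk move from $v\in[d]$ to a
uniform subset $S\subseteq[d]$ containing $v$, from $S$ to an extra state $t$,
and from $t$ to a uniform $v$. Then $g_{St}(v)>0$ if and only if $v\in S$. So the
sets $\{a>0\}$, $a\in\Hk_2$, have VC dimension at least $d$, which is of order
$\log\abs V$. Theorem~\ref{thm:detect} therefore does not extend to scores
thresholded at arbitrarily small levels.

\section{MaxRank and PageRank demotion}\label{sec:demote}

We return to the web graph of Section~\ref{sec:prop}. A \emph{removal} is a
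family $J=(J_i)_{i\in[n]}$, where $J_i\subseteq\mathcal F_i$ is the set of links
kept at page $i$. Unlike~\cite{F}, we keep $z$ fixed. Let $P^J$ be defined
by~\eqref{eq:P} with $J_i$ in place of $\mathcal F_i$, and let $\mu^J$ be its
unique invariant measure with $\sum_{i\in[n]}\mu_i^J=1$. Page $i$ is judged to be
spam with an unknown probability $c_i$. The search engine wants to minimize
\[
\spam(J)=\sum_{i\in[n]}\mu_i^Jc_i.
\]
It draws $N$ independent pages $X_p$ from the PageRank distribution and obtains
independent labels $Y_p\in\{0,1\}$ with $\E[Y_p\mid X_p]=c_{X_p}$.

\begin{defn}
Put $r_i(J_i)=D_i-\abs{J_i}$, except that
$r_i(\emptyset)=D_i+\alpha/(1-\alpha)$ when $D_i\geq1$. The \emph{weight} of a
removal $J$ is
\[
\kappa(J)=\sum_{i\in[n]}\frac{\mu_i^J}{\pi_i}\,r_i(J_i).
\]
\end{defn}

Suppose that $J$ removes $k$ links, and that each page losing a link keeps at
least one and has its rank multiplied by at most $M$. Then $\kappa(J)\leq Mk$,
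whatever the damping factor.

We consider the ergodic control problem in which a visit to page $i$ costs
\begin{equation}\label{eq:cost}
\hat c_i+\gamma\,\frac{r_i(J_i)}{\pi_i},\qquad\text{where}\quad
\hat c_i=\frac1{N\pi_i}\sum_{p:\,X_p=i}Y_p.
\end{equation}
The average cost of $J$ per page visited is
$\sum_i\mu_i^J\hat c_i+\gamma\kappa(J)$. The method of~\cite{F} applies without
change. Let $\bar u(J_i)$ be the mean of $u\in\R^n$ over $J_i$, with
$\bar u(\emptyset)=z\cdot u$, and let
\begin{equation}\label{eq:T}
\mathcal T_i(u)=\hat c_i+\min_{J_i\subseteq\mathcal F_i}
\Bigl(\gamma\,\frac{r_i(J_i)}{\pi_i}+\alpha\,\bar u(J_i)\Bigr).
\end{equation}
The operator $\mathcal T$ is monotone and is an $\alpha$-contraction in the sup
norm. It is evaluated by sorting the values of $u$ on each $\mathcal F_i$.

\begin{algorithm}
\caption{MaxRank with PageRank-weighted costs}\label{alg:demote}
\begin{algorithmic}[1]
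\STATE Compute $\pi$, label $N$ pages drawn from it, and form the
costs~\eqref{eq:cost}.
\STATE Compute the fixed point $u$ of $\mathcal T$.
\STATE Return a removal $\hat J$ attaining the minima in~\eqref{eq:T}, and rank
the pages by $\mu^{\hat J}$.
\end{algorithmic}
\end{algorithm}

Averaging the equations $u_i=\mathcal T_i(u)$ against $\mu^J$ shows that the
average cost of any $J$ is at least $(1-\alpha)\,z\cdot u$, with equality for
$\hat J$. So $\hat J$ is optimal. The fixed point can be approached by value
iteration. For rational data, it can also be computed exactly in polynomial
time~\cite{GLS}: it maximizes $\sum_iu_i$ subject to $u\leq\mathcal T(u)$, a
linear program for which sorting is a separation oracle.

\begin{prop}\label{prop:kappa}
Take $R=P^*$. For every removal $J$, the function $a=\mu^J/\pi$ satisfies
$\norm a\leq2\kappa(J)$ and $\norm a_\infty\leq1+2\kappa(J)$.
\end{prop}
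\begin{proof}
The rows of $P^J-P$ sum to zero, so
\[
\Delta a=\mu^J-\mu^JP=\mu^J(P^J-P)
=\sum_{i\in[n]}\sum_{v\neq i}\mu_i^J\,(P^J_{iv}-P_{iv})(\one_v-\one_i).
\]
Only pairs with $P_{iv}>0$ contribute, and
$C_{vi}\geq\pi_vP^*_{vi}=\pi_iP_{iv}$ by~\eqref{eq:cap}. Hence~\eqref{eq:flow}
gives
\[
\norm a\leq\sum_{i\in[n]}\frac{\mu_i^J}{\pi_i}
\sum_{v:\,P_{iv}>0}\Bigl\lvert\frac{P^J_{iv}}{P_{iv}}-1\Bigr\rvert.
\]
The inner sum equals $2(D_i-\abs{J_i})$ if $J_i\neq\emptyset$, and
$r_i(\emptyset)$ otherwise. This proves the first bound. The second follows
because $\min a\leq1$.
\end{proof}

\begin{thm}\label{thm:demote}
Let $\lambda\in(0,\frac12]$, $\delta\in(0,1)$ and
$\gamma\geq\frac{4200}{\lambda N}\log\frac{8(1+\lambda^2N)}\delta$. For every web
graph, every $\alpha$, $z$ and $c$, with probability at least $1-\delta$, the
output of Algorithm~\ref{alg:demote} satisfies, for all removals $J$,
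\begin{equation}\label{eq:oracle}
\spam(\hat J)+\frac\gamma2\,\kappa(\hat J)
\leq(1+4\lambda)\spam(J)+3\gamma\,\kappa(J)+\frac\gamma2.
\end{equation}
In particular, given $\kappa\geq2$, a choice of $\gamma$ depending only on
$\kappa$, $N$ and $\delta$ yields, with the same probability,
\begin{equation}\label{eq:rate}
\spam(\hat J)\leq\min_{J:\,\kappa(J)\leq\kappa}\spam(J)
+O\Bigl(\sqrt{\kappa\log(\kappa/\delta)/N}\Bigr),
\end{equation}
where the constant is absolute.
\end{thm}
\begin{proof}
Put $\widehat\spam(J)=\sum_i\mu_i^J\hat c_i$. For $a=\mu^J/\pi$, we have
$m(a)=\spam(J)$ and $\hat m(a)=\widehat\spam(J)$. By
Propositions~\ref{prop:rel} and~\ref{prop:kappa}, with probability at least
$1-\delta$, all removals satisfy
\[
\abs{\widehat\spam(J)-\spam(J)}
\leq\lambda\spam(J)+\frac\gamma2\kappa(J)+\frac\gamma8.
\]
Since $\hat J$ minimizes the average cost,
\begin{align*}
(1-\lambda)\spam(\hat J)+\frac\gamma2\kappa(\hat J)
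&\leq\widehat\spam(\hat J)+\gamma\kappa(\hat J)+\frac\gamma8\\
&\leq\widehat\spam(J)+\gamma\kappa(J)+\frac\gamma8
\leq(1+\lambda)\spam(J)+\frac{3\gamma}2\kappa(J)+\frac\gamma4.
\end{align*}
Dividing by $1-\lambda\in[\frac12,1]$ gives~\eqref{eq:oracle}.
For~\eqref{eq:rate}, take $\lambda=\sqrt{\kappa\log(\kappa/\delta)/N}$. If
$\lambda>\frac12$, there is nothing to prove. Otherwise
$\log(8(1+\lambda^2N)/\delta)=O(\log(\kappa/\delta))$, and we may take
$\gamma=O(\lambda/\kappa)$.
\end{proof}

The rate is faster when the spam can be cut off completely. If some removal of
weight at most $\kappa\geq1$ leaves no rank to spam, then~\eqref{eq:oracle} with
$\lambda=\frac12$ and the smallest allowed $\gamma$ gives
$\spam(\hat J)=O(\kappa\log(N/\delta)/N)$. This holds however many pages the link
farms contain.

In general, the rate~\eqref{eq:rate} cannot be improved.

\begin{prop}\label{prop:lower}
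Let $\alpha\geq\frac12$ and let $\kappa\geq3$ be an integer. There are a web
graph and a vector $z$ with the following property. For every $N$ and every
algorithm that maps the $N$ labelled pages to a removal $\hat J$, there is a
vector $c$ such that, with probability at least $1/7$,
\[
\spam(\hat J)\geq\min_{J:\,\kappa(J)\leq\kappa}\spam(J)
+\frac1{72}\min\Bigl(1,\sqrt{\kappa\log\kappa/N}\Bigr).
\]
\end{prop}
\begin{proof}
Let a home page link to $M=\kappa+1$ leaves, each of which links back to it, and
let $z$ be concentrated on the home page. Unless all the links of the home page
are removed, its rank is $1/(1+\alpha)$ and the leaves share the rank
$\beta=\alpha/(1+\alpha)\in[\frac13,\frac12]$. If they are all removed, the
leaves have rank $0$. Choose a leaf $j$ uniformly. Put
$\epsilon=\min(\frac12,\sqrt{M\log M/(8N)})$, $c_j=\frac12-\epsilon$, and
$c_i=\frac12$ on all other pages. Then $\spam(J)=\frac12-\epsilon\mu_j^J$.
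Keeping only the link to $j$ at the home page has weight $\kappa$ and gives
$\mu_j^J=\beta$.

The Kullback--Leibler divergence of the law of the sample from its law under
$c\equiv\frac12$ is at most $N(\beta/M)4\epsilon^2\leq\frac14\log M$. By Fano's
inequality, a randomized guess of $j$ is correct with probability at most
$(\frac14\log M+\log2)/\log M\leq\frac34$. One may guess the leaf $i$ with
probability $\mu_i^{\hat J}/\beta$, so $\E\mu_j^{\hat J}\leq\frac34\beta$. This
remains true for some fixed $j$. By Markov's inequality,
$\mu_j^{\hat J}\leq\frac78\beta$ with probability at least $1/7$. The excess is
then at least $\beta\epsilon/8\geq\epsilon/24$, which implies the claim.
\end{proof}

Finally, the penalty of~\cite{F} had to be changed. Let $\alpha\geq\frac12$ and
let $z$ be concentrated on a home page with two links, to honest pages $x$ and
$y$. Let $y$ link to more than $12N$ spam pages, and let $x$ and the spam pages
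link to the home page. Labels are exact. Removing the link to $y$ has weight at
most $2$ and leaves no rank to spam. Now use the costs
$\hat c_i+\gamma(D_i-\abs{J_i})/D_i$, with any $\gamma>0$. Removing only the
links to the sampled spam pages has average cost less than $\gamma/12$. The home
page always has rank at least $1/3$. So removing one of its links costs at least
$\gamma/6$, and keeping them while removing all the links of $y$ costs at least
$\gamma/12$. An optimal policy does neither, and the spam pages keep their whole
total rank.

\end{document}
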